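\documentclass[a4paper,12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wt}{\widetilde}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

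\title{Limit spectra of triangular preconditioners for Radau IIA methods as the number of stages tends to infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stage-parallel preconditioners for the $q$-stage Radau IIA method are built from a triangular factor of the inverse Runge--Kutta matrix. Their spectra have been analysed for fixed $q$. In this study we let $q\to\infty$. We show that the triangular factors are generalized locally Toeplitz sequences, with symbols given by an explicit conformal map $u$. For a system of $n$ equations, suppose that the scaled spatial matrices $Z_1,\dots,Z_q$ of the stages have spectra in the closed right half-plane and norms $o(q)$, and that $|\det Z_1|^{1/(nq)}\to1$. Then the preconditioned eigenvalues are distributed along the closed curve $u(\e^{\ii\theta})$, which surrounds $1$ and has a right-angled corner at the origin. The curve does not depend on the problem, and the $Z_k$ need not be symmetric or commute. For the Crout (LD, or LU-trick) preconditioner the reciprocal curve appears, when the norm condition is replaced by $\max_k\|Z_k^{-1}\|=o(1/q)$. For a single spatial eigenvalue $\mu>0$ we find the limit distribution in all scaling regimes except $\mu\asymp q$. In that regime we obtain, for the stage-parallel preconditioner, the singular value distribution and the moments of every limit distribution of the eigenvalues, and we prove that eigenvalues still reach the origin.
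\end{abstract}

\section{Introduction}\label{sec:intro}

Implicit Runge--Kutta (IRK) methods of Radau IIA type are $L$-stable and reach order $2q-1$ with $q$ stages \cite{HW}. Such a method is given by nodes $0<c_1<\dots<c_q=1$, weights $b_1,\dots,b_q$ and a dense matrix $A_q=(a_{ij})$, whose last row consists of the weights. Let it be applied to
\[
M\mathbf x'(t)+K(t)\mathbf x(t)=\mathbf f(t),\qquad \mathbf x(t)\in\C^n,
\]
with $M$ nonsingular. A time step of length $\tau$ then requires the solution of a system with the matrix
\begin{equation}\label{eq:A}
\cA=A_q^{-1}\otimes M+\tau\cK,\qquad \cK=\diag(K_1,\dots,K_q),
\end{equation}
where $K_k$ is the value of $K$ at the $k$th stage. Newton's method for a nonlinear problem leads to matrices of the same form.

Axelsson and Neytcheva \cite{AN} proposed to factorize $A_q^{-1}=L_qU_q$, with $U_q$ unit upper triangular, and to precondition $\cA$ by
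\begin{equation}\label{eq:P}
\cP=L_q\otimes M+\tau\cK .
\end{equation}
For constant $K$ this gives the real-arithmetic, stage-parallel solvers of \cite{ADN,MDKN}. Dravins, Serra-Capizzano and Neytcheva \cite{DSN} analysed $\cP^{-1}\cA$ for constant symmetric positive definite $M$ and $K$. They showed that the eigenvalues different from $1$ lie on $q-1$ algebraic branches, parametrized by the eigenvalues $\mu$ of $\tau M^{-1}K$, and they derived the distribution under mesh refinement. The branches lie in a disk about $1$ of radius $r_q^*$, with $r_2^*\approx0.144$, $r_3^*\approx0.206$ and $r_q^*<1$ for $q\le10$. They left open the behaviour of the branches and of $r_q^*$ for large $q$, as well as the case of variable coefficients. Related branch descriptions and GMRES estimates are given in \cite{GO,OR}. These analyses also keep $q$ fixed and use the Kronecker structure.

The present work determines the limit $q\to\infty$. It is governed by the function
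\begin{equation}\label{eq:u}
u(z)=\exp\left(\frac1\pi\int_0^\infty\log\frac{1+z}{1+z\e^{-\pi s}}\,\frac{ds}{1+s^2}\right),\qquad |z|\le1,
\end{equation}
with $u(-1)=0$. This function maps the unit circle onto a Jordan curve $\Gamma$, which surrounds $1$, crosses the real axis at $\sqrt{2\e/\pi}\approx1.315$, and has a right-angled corner at $0$. Put $Z_k=\tau M^{-1}K_k$ and assume that the eigenvalues of these matrices have nonnegative real parts. We prove the following.
\begin{itemize}
\item The sequences $\{L_q/q\}$ and $\{U_q\}$ are generalized locally Toeplitz (GLT) in the \emph{stage} index, and the symbol of $\{U_q\}$ is $u(\e^{-\ii\theta})$ (Theorem \ref{th:symbols}).
\item If $\max_k\|Z_k\|=o(q)$ and $|\det Z_1|^{1/(nq)}\to1$, the eigenvalues of $\cP^{-1}\cA$ are distributed as $u(\e^{\ii\theta})$. No symmetry, Toeplitz or Kronecker structure is needed. Under the same determinant condition and $\max_k\|Z_k^{-1}\|=o(1/q)$, the preconditioner based on the Crout factor of $A_q$ gives the distribution $1/u(\e^{\ii\theta})$ (Theorem \ref{th:main}).
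\item For exponentially small $\mu$ the branches of \cite{DSN} are distributed along the curves $u(r\e^{\ii\theta})$, $r<1$, so that asymptotically they fill the interior of $\Gamma$ (Theorem \ref{th:level}). For $\mu>0$ we characterize exactly when they cluster at $1$, and we obtain $\liminf r_q^*\ge1$ (Corollary \ref{cor}).
\end{itemize}
For $\mu$ of the exact order $q$ we determine the limit distribution only in part (Theorem \ref{th:critical}).

There are two difficulties. First, the convergence of triangular factors to Wiener--Hopf factors is classical for positive definite Toeplitz matrices \cite{Bauer}, but $A_q^{-1}$ is not Toeplitz, and its local symbol is purely imaginary, with a zero and a jump. We handle this through inequalities for the entries of $A_q$ that hold for every $q$. Second, the symbol of a non-normal sequence does not determine its eigenvalues. For instance, all eigenvalues of $U_q$ equal $1$. We use logarithmic potentials, in the tradition of Widom \cite{Widom} and Tilli \cite{Tilli}, together with the idea of Mhaskar and Saff \cite{MS} that one interior value of the potential can decide a zero distribution. Here that value comes from an exact product formula.

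Section \ref{sec:prec} describes the preconditioners and gives the product formula. Section \ref{sec:tools} collects the analytic tools, and Section \ref{sec:factors} treats the triangular factors. The distribution results are in Section \ref{sec:distr}, and their consequences for localization are in Section \ref{sec:loc}. Section \ref{sec:final} lists open problems.

\section{The stage systems and two triangular preconditioners}\label{sec:prec}

We take $q\ge2$ and mostly omit the subscript $q$. Consider the factorizations
\[
A^{-1}=LU,\qquad A=\wt L\wt U,
\]
where $L,\wt L$ are lower triangular and $U,\wt U$ are unit upper triangular. Both exist, and $L,\wt L$ have positive diagonals (see Section \ref{ssec:signs}, and \cite{HdS} for $\wt L$). The second one gives the system matrix and preconditioner
\[
\wt\cA=I_q\otimes M+\tau(A\otimes I_n)\cK,\qquad
\wt\cP=I_q\otimes M+\tau(\wt L\otimes I_n)\cK .
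\]
This is the triangular iteration of van der Houwen and de Swart \cite{vdHdS}, the LU trick of Weiser \cite{Weiser}, and the LD preconditioner of Rana et al.\ \cite{Rana}.

Throughout the paper we assume that
\begin{equation}\label{eq:standing}
\text{every eigenvalue of every $Z_k=\tau M^{-1}K_k$ has nonnegative real part.}
\end{equation}
The order $n$ and the matrices $Z_k$ may depend on $q$ in any way. Put $\cZ=\diag(Z_1,\dots,Z_q)$. In formulas of order $qn$, a $q\times q$ matrix $X$ stands for $X\otimes I_n$. Then
\begin{equation}\label{eq:B}
\cB:=\cP^{-1}\cA=(L+\cZ)^{-1}(A^{-1}+\cZ),\qquad
\wt\cB:=\wt\cP^{-1}\wt\cA=(I+\wt L\cZ)^{-1}(I+A\cZ).
\end{equation}
For $n=1$ and $Z_1=\dots=Z_q=\mu$ we denote these matrices by $B_q(\mu)$ and $\wt B_q(\mu)$. If all $Z_k$ equal $Z$, a Schur decomposition shows that the spectrum of $\cB$ is the union of the spectra of $B_q(\mu)$ over the eigenvalues $\mu$ of $Z$. The same holds for $\wt\cB$.

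Both preconditioned matrices can be brought to the form
\begin{equation}\label{eq:C}
\cC=(I+\cE)^{-1}(W+\cE),\qquad \cE=Q\cY,\qquad \cY=\diag(Y_1,\dots,Y_q).
\end{equation}
Indeed, $(W,Q,\cY)=(U,L^{-1},\cZ)$ gives $\cC=\cB$. If $\cZ$ is nonsingular, $(W,Q,\cY)=(\wt U,\wt L^{-1},\cZ^{-1})$ gives $\cC=\cZ\wt\cB\cZ^{-1}$. In both cases $\cE$ is block lower triangular, and \eqref{eq:standing} implies
\begin{equation}\label{eq:detE}
|\det(I+\cE)|=\prod_{k=1}^q|\det(I_n+Q_{kk}Y_k)|\ge1 .
\end{equation}

\begin{lemma}[product formula]\label{lem:product}
We have $\det(\lambda I-\cC)=(\lambda-1)^nP_q(\lambda)$, where $P_q$ is a monic polynomial and
\[
|P_q(1)|=\frac{|\det Y_1|}{|\det(I+\cE)|}\;\Bigl|Q_{q1}\prod_{k=1}^{q-1}W_{k,k+1}\Bigr|^{\,n}.
\]
\end{lemma}

\begin{proof}
Write $(I+\cE)(\lambda I-\cC)=(\lambda-1)(I+\cE)-(W-I)$. The first column and the last row of $W-I$ vanish. Divide the first block column by $\lambda-1$ and then set $\lambda=1$. The last block row becomes $(Q_{q1}Y_1,0,\dots,0)$. The complementary submatrix is block upper triangular with diagonal blocks $-W_{k,k+1}I_n$.
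\end{proof}

\section{Theoretical tools: symbols, determinants and potentials}\label{sec:tools}

\subsection{Matrix-sequences and their symbols}

For a function $\xi(x,\theta)$ on $[0,1]\times[-\pi,\pi]$, let $\av\xi=\frac1{2\pi}\iint\xi\,dx\,d\theta$. Consider matrices $\cX_q$ of order $N=N(q)\to\infty$, with eigenvalues $\lambda_j$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$. We write $\{\cX_q\}\sim_\lambda\xi$ if
\[
\lim_{q\to\infty}\frac1N\sum_{j=1}^NF(\lambda_j)=\av{F(\xi)}\qquad\text{for all }F\in C_c(\C).
\]
The relation $\{\cX_q\}\sim_\sigma\xi$ is defined in the same way, with $\sigma_j$ and $|\xi|$. A sequence is \emph{clustered at} $1$ if $\{\cX_q\}\sim_\lambda1$, and \emph{zero-distributed} if $\{\cX_q\}\sim_\sigma0$. It is \emph{sparsely unbounded} if $\limsup_q\#\{j:\sigma_j>T\}/N\to0$ as $T\to\infty$. The spectral and Frobenius norms are denoted by $\|\cdot\|$ and $\|\cdot\|_F$.

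We use the following facts from \cite{GS}.
\begin{itemize}
\item A GLT sequence with symbol $\xi$ satisfies $\sim_\sigma\xi$ and is sparsely unbounded.
\item The Toeplitz sequences $T_q(f)=(\hat f_{i-j})$ with $f\in L^1$, the sequences $\diag(a(k/q))$ with $a$ continuous almost everywhere, and the zero-distributed sequences are GLT, with symbols $f(\theta)$, $a(x)$ and $0$.
\item Linear combinations and products of GLT sequences are GLT, with the corresponding symbols. If $\xi\ne0$ almost everywhere, the pseudoinverses are GLT with symbol $1/\xi$.
\item A sequence with $\|\cX_q\|_F^2=o(N)$ is zero-distributed. So is the product, in either order, of a zero-distributed and a sparsely unbounded sequence. Adding a zero-distributed sequence preserves $\sim_\sigma$.
\end{itemize}

To control determinants we add an integrability condition. It is a matrix analogue of the logarithmic integrability used for Brown measures in \cite{HS}.

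\begin{definition}
A sequence $\{\cX_q\}$ is \emph{tame} if
\[
\lim_{T\to\infty}\limsup_{q\to\infty}\frac1N\sum_{j=1}^N\log^+\frac{\sigma_j}T=0 .
\]
For $N=qn$, we write $\cX\simeq\xi$ if $\{\cX_q\}$ is tame and $\{\cX_q-X_q\otimes I_n\}$ is zero-distributed for some GLT sequence $\{X_q\}$ with symbol $\xi$.
\end{definition}

Tame sequences are sparsely unbounded, and $\|\cX_q\|_F^2=O(N)$ implies tameness. In particular, $X\simeq f$ if $f$ is bounded and $\|X_q-T_q(f)\|_F^2=o(q)$.

\begin{lemma}\label{lem:calculus}
Let $\cX\simeq\xi$ and $\cX'\simeq\xi'$. Then:
\begin{enumerate}
\item[(i)] $\cX+\cX'\simeq\xi+\xi'$ and $\cX\cX'\simeq\xi\xi'$;
\item[(ii)] $\limsup N^{-1}\log|\det\cX_q|\le\av{\log|\xi|}$;
\item[(iii)] if $\liminf N^{-1}\log|\det\cX_q|\ge\av{\log|\xi|}>-\infty$, then $\cX^{-1}\simeq1/\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Tameness follows from the inequalities
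\[
\sigma_{2j-1}(\cX+\cX')\le\sigma_j(\cX)+\sigma_j(\cX'),\qquad
\sigma_{2j-1}(\cX\cX')\le\sigma_j(\cX)\sigma_j(\cX').
\]
The rest follows from the listed facts.

(ii) Since $\{\cX_q\}\sim_\sigma\xi$ and the sequence is tame, for every $\varepsilon>0$
\begin{equation}\label{eq:trunc}
\frac1N\sum_j\log\max(\sigma_j,\varepsilon)\longrightarrow\av{\log\max(|\xi|,\varepsilon)}<\infty .
\end{equation}
The left side is at least $N^{-1}\log|\det\cX_q|$. Now let $\varepsilon\to0$.

(iii) Subtracting $N^{-1}\log|\det\cX_q|$ in \eqref{eq:trunc} gives
\[
\limsup\frac1N\sum_j\log^+(\varepsilon/\sigma_j)\le\av{\log^+(\varepsilon/|\xi|)}.
\]
The right side tends to $0$ with $\varepsilon$, so the inverses are tame. Consequently the sequence
$\cX^{-1}-X^\dagger=\cX^{-1}\bigl[(I-XX^\dagger)+(X-\cX)X^\dagger\bigr]$ is zero-distributed.
\end{proof}

\subsection{From determinants to eigenvalues}

For the matrices \eqref{eq:C} we put
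\[
\psi_q(\lambda)=\frac{\log|P_q(\lambda)|}{n(q-1)} .
\]

\begin{lemma}\label{lem:potential}
Let $\{\cC_q\}$ be tame. Let $\xi$ be integrable, with $\re\xi\ge0$ and essential range $\cR$, and put $\Psi(\lambda)=\av{\log|\lambda-\xi|}$. Let $\Omega_0$ be the component of $\C\setminus\cR$ containing the open left half-plane. Assume that
\begin{equation}\label{eq:upper}
\limsup_{q\to\infty}\psi_q\le\Psi\quad\text{almost everywhere}.
\end{equation}
By Lemma \ref{lem:calculus}(ii), this holds in particular if $\cC\simeq\xi$.
\begin{enumerate}
\item[(i)] Every subsequence has a further subsequence along which $\psi_q$ converges in $L^1_{\rm loc}$ to a subharmonic function $\psi$. Along it, the normalized eigenvalue counting measures converge vaguely to $\frac1{2\pi}\Delta\psi$, and $\limsup\psi_q\le\psi\le\Psi$ everywhere. Moreover, $\psi=\Psi$ on $\Omega_0$.
\item[(ii)] If $\xi\equiv1$, then $\{\cC_q\}\sim_\lambda1$.
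\item[(iii)] Suppose that $\cR$ has zero area, that $\C\setminus\cR$ has exactly one component $\Omega_1$ besides $\Omega_0$, that $1\in\Omega_1$, and that $\psi_q(1)\to\Psi(1)$. Then $\{\cC_q\}\sim_\lambda\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Weyl's inequality and tameness, $\sum_j\log(1+|\lambda_j|)\le\sum_j\log(1+\sigma_j)=O(qn)$. Hence the $\psi_q$ are locally uniformly bounded above. Let $m_\varrho$ denote the mean over $|\lambda|=\varrho$. Since $P_q$ is monic, $m_\varrho(\psi_q)\ge\log\varrho$, so no subsequence tends to $-\infty$ locally uniformly. The compactness theorem for subharmonic functions \cite[Theorem 4.1.9]{Hor} now gives a subsequence converging in $L^1_{\rm loc}$ to a subharmonic $\psi$, with $\limsup\psi_q\le\psi$ everywhere and equality almost everywhere. Thus $\psi\le\Psi$ almost everywhere, and hence everywhere, both functions being subharmonic. Taking Laplacians gives the convergence of the measures. The $n$ omitted eigenvalues form a fraction $1/q$ and do not affect it.

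The function $\Psi-\psi$ is nonnegative, and superharmonic off $\cR$. On each component of $\C\setminus\cR$ it is therefore either positive or identically zero. For almost every $\varrho$,
\[
m_\varrho(\Psi-\psi)\le\av{\log^+(|\xi|/\varrho)},
\]
and the right side is $o(1/\varrho)$ as $\varrho\to\infty$, since $\xi$ is integrable. Suppose that $\Psi-\psi>0$ on $\Omega_0$. By the minimum principle there is $\delta>0$ such that
\[
\Psi(\lambda)-\psi(\lambda)\ge\delta\log\Bigl|\frac{\lambda-1}{\lambda+1}\Bigr|
\qquad\text{for }\re\lambda<0,\ |\lambda+1|\ge\tfrac12 .
\]
This gives $m_\varrho(\Psi-\psi)\ge\delta'/\varrho$ for large $\varrho$ and some $\delta'>0$, a contradiction. So (i) holds.

In (ii) we have $\Omega_0=\C\setminus\{1\}$. In (iii) we have $\psi(1)\ge\Psi(1)$, so that $\psi=\Psi$ on $\Omega_1$ as well. In both cases every limit $\psi$ equals $\Psi$ almost everywhere, and $\frac1{2\pi}\Delta\Psi$ is the distribution of $\xi$.
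\end{proof}

Of the form \eqref{eq:C}, this proof uses only that $(\lambda-1)^n$ divides the characteristic polynomial. The lemma therefore applies to $\wt\cB$ for singular $\cZ$ too, since the first column of $A-\wt L$ vanishes.

\subsection{The Wiener--Hopf factors of the sawtooth symbol}

With $u$ as in \eqref{eq:u}, define
\[
\kappa=\frac\pi\e,\qquad
\gamma=1-\frac1\pi\int_0^\pi\frac{\sin t}t\,dt\approx0.4105,\qquad
\ell(z)=\kappa\,\frac{1-z}{1+z}\,u(z).
\]

\begin{lemma}\label{lem:u}
The function $u$ is continuous and injective on the closed unit disk, with $u(0)=1$ and $u'(0)=\gamma$. For $|\theta|<\pi$,
\begin{equation}\label{eq:WH}
\kappa|u(\e^{\ii\theta})|^2=\theta\cot\frac\theta2,\qquad
\ell(\e^{\ii\theta})\,u(\e^{-\ii\theta})=-\ii\theta .
\end{equation}
For $|z|\le1$, $z\ne-1$, we have $|\arg u|<\pi/4$, $\re\ell\ge0$ and
\begin{equation}\label{eq:disk}
|1-u|^2\le1-|u|/11 .
\end{equation}
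Finally, let $\phi$ be $u$ or $1/u$, and put $\Psi_r(\lambda)=\av{\log|\lambda-\phi(r\e^{\ii\theta})|}$ for $0<r\le1$. Then
\begin{equation}\label{eq:Jensen}
\Psi_r(1)=\log(\gamma r),\qquad
\Psi_r(\lambda)=\max\{\log|\lambda-1|,\ \Psi_1(\lambda)+\log r\}\quad\text{for almost all }\lambda .
\end{equation}
\end{lemma}

\begin{proof}
Expanding the logarithm in \eqref{eq:u} gives
\begin{equation}\label{eq:g}
u(z)=(1+z)^{1/2}\e^{g(z)},\qquad g(z)=\sum_{j\ge1}g_jz^j,
\end{equation}
where
\[
g_j=\frac{(-1)^j}{\pi j}\int_0^\infty\frac{\e^{-\pi js}}{1+s^2}\,ds
=\frac1{2j}-\frac1{\pi j}\int_0^{\pi j}\frac{\sin t}t\,dt .
\]
Thus $|g_j|\le(\pi j)^{-2}$ and $u'(0)=\frac12+g_1=\gamma$. The two terms in the last expression for $g_j$ are the $j$th Fourier coefficients of $-\log|2\sin(\theta/2)|$ and $\log|\theta|$. These two functions have means $0$ and $\log\kappa$. Hence $\kappa|\e^{g(\e^{\ii\theta})}|^2=\theta/(2\sin(\theta/2))$, which gives the first identity in \eqref{eq:WH}. The second follows from $(1-\e^{\ii\theta})/(1+\e^{\ii\theta})=-\ii\tan(\theta/2)$.

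For $\im z>0$ and $s>0$ we have $0<\arg(1+z\e^{-\pi s})<\arg(1+z)<\pi/2$. Hence $0<\arg u<\pi/4$, and so $-\pi/2\le\arg\ell\le\pi/4$. The lower half-disk is symmetric. The modulus $|u(\e^{\ii\theta})|$ decreases strictly from $\sqrt{2\e/\pi}$ to $0$ on $[0,\pi]$. Therefore $u$ is injective on the circle and, by the argument principle, on the disk. Moreover $|1-u|^2\le1-(\sqrt2-|u|)|u|$ and $\sqrt2-\sqrt{2\e/\pi}>1/11$, which gives \eqref{eq:disk}.

By \eqref{eq:g}, $\av{\log|u(r\e^{\ii\theta})|}=0$ for $r\le1$. Take $\lambda\ne1$ outside the image of the unit circle under $\phi$, and apply Jensen's formula to $\lambda-u$ or to $\lambda u-1$. If $\lambda=\phi(z_0)$ with $|z_0|<1$, it gives $\Psi_r(\lambda)=\log|\lambda-1|+\log^+(r/|z_0|)$. Otherwise it gives $\Psi_r(\lambda)=\log|\lambda-1|$. For $\lambda=1$ apply it to the zero-free function $(u(z)-1)/z$. This proves \eqref{eq:Jensen}.
\end{proof}

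The next lemma will identify the limits of the triangular factors.

\begin{lemma}\label{lem:unique}
Let $(w_j)_{j\ge0}$ satisfy $w_0=1$, $w_j\to0$ and $\sum_{j\ge1}|w_j|/j<\infty$. Define
\[
l_{-i}=\sum_{j\ge0,\ j\ne i}\frac{w_j}{j-i},\qquad i\in\mathbb Z,
\]
and suppose that $l_j=0$ for $j<0$. Then $\sum_jw_jz^j=1/u(-z)$ and $\sum_jl_jz^j=\ell(-z)$.
\end{lemma}

\begin{proof}
On the unit circle put $\eta(z)=\sum_{p\ne0}z^p/p$, so that $\eta(-\e^{\ii\theta})=-\ii\theta$. Put also $\beta(z)=(1-z)/u(-z)=\sum_{p\ge0}\beta_pz^p$. By \eqref{eq:g}, both $u$ and $\beta$ belong to the Banach algebra of power series whose coefficients are summable with the weight $(1+p)^{1/4}$. By \eqref{eq:WH},
\[
\beta(1/z)\,\eta(z)=-\kappa(1+1/z)\,u(-z).
\]
Convolve the coefficient sequences of both sides with $w$. The double sums converge absolutely, since $\sum_{j\ne i}|w_j|/|j-i|=O(\log(2+|i|))$. If $s_i$ denotes the $i$th coefficient of $u(-z)\sum_jw_jz^j$, we obtain
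\[
\sum_{p\ge0}\beta_p\,l_{-i-p}=\kappa(s_i+s_{i+1}),\qquad i\in\mathbb Z .
\]
For $i\ge1$ the left side vanishes. Since $w_j\to0$, we also have $s_i\to0$. Hence $s_i=0$ for all $i\ge1$, which is the first claim. The equations with $i\le0$ now read $\beta(z)\sum_jl_jz^j=\kappa(1+z)$, which is the second.
\end{proof}

\section{Analysis of the triangular factors}\label{sec:factors}

Below, $C$ denotes positive absolute constants, and $a\asymp b$ means $a/C\le b\le Ca$. A limit holds \emph{in the bulk} if it is uniform for $k/q$ in compact subsets of $(0,1)$. Put
\[
c_0=0,\qquad h_k=c_k-c_{k-1},\qquad h(x)=\frac\pi2\sin\pi x .
\]
The points $c_1,\dots,c_{q-1}$ are the Gauss--Jacobi nodes for the weight $1-t$, with Christoffel numbers $(1-c_k)b_k$, and $b_q=q^{-2}$. The classical estimates for these quantities (\cite[Sections 8.9 and 15.3]{Szego}, \cite{MT}) give
\begin{equation}\label{eq:nodes}
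h_k\asymp b_k\asymp\frac{\min(k,q+1-k)}{q^2},\qquad 1\le k\le q,
\end{equation}
and, in the bulk,
\begin{equation}\label{eq:bulk}
c_k-\sin^2\frac{\pi k}{2q}\to0,\qquad qh_k-h(k/q)\to0,\qquad \frac{b_k}{h_k}\to1 .
\end{equation}
From \eqref{eq:nodes} we get $h_{k+1}\asymp h_k$ and, by summation, $|c_j-c_k|\ge|j-k|h_k/C$.

\subsection{Signs and monotonicity for every number of stages}\label{ssec:signs}

The node polynomial $\omega(t)=\prod_k(t-c_k)$ is a multiple of ${}_2F_1(-q,q;1;t)$. With $y(t)=t\omega'(t)$, its differential equation reads
\begin{equation}\label{eq:ode}
(t-1)\,y'(t)=q^2\omega(t).
\end{equation}
The values $y(c_k)$ alternate in sign. The quadrature rule is exact for the derivative of $\omega^2/(t-c_k)$, and this gives
\begin{equation}\label{eq:y}
|y(c_k)|=|\omega(0)|\sqrt{c_k/b_k}.
\end{equation}

The matrix $A^{-1}$ differentiates, at the nodes, the polynomials of degree at most $q$ that vanish at $0$. Put $\Pi=\diag(y(c_k))$ and $H=\Pi^{-1}A^{-1}\Pi$. Lagrange interpolation and \eqref{eq:ode} give the known form
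\[
H_{ij}=\frac1{c_i-c_j}\quad(i\ne j),\qquad
H_{ii}=\frac1{2c_i}\quad(i<q),\qquad H_{qq}=\frac{q^2+1}2 ,
\]
cf.\ \cite[Section IV.14]{HW}. Hence $H$ and $G=H^{-1}$ have positive definite symmetric parts, so both factorizations exist and have positive pivots. Define
\[
V=\Pi^{-1}U^{-1}\Pi,\qquad R=\Pi^{-1}L\Pi,\qquad
\wt V=\Pi^{-1}\wt U\Pi,\qquad \wt R=\Pi^{-1}\wt L^{-1}\Pi .
\]
Then $V,\wt V$ are unit upper triangular, $R,\wt R$ are lower triangular, and
\begin{equation}\label{eq:HV}
HV=R,\qquad \wt VH=\wt R .
\end{equation}

\begin{lemma}\label{lem:sandwich}
Let $\rho_j(t)=\dfrac{c_j(1-t)}{q^2(c_j-t)}$. Then
\[
G_{ij}\le\rho_j(c_i)\quad(i<j),\qquad G_{ij}\ge\rho_j(c_{i-1})>0\quad(i\le j).
\]
\end{lemma}

\begin{proof}
The entry $a_{ij}$ is the integral over $[0,c_i]$ of $\omega(t)/(\omega'(c_j)(t-c_j))$. By \eqref{eq:ode},
\begin{equation}\label{eq:G}
y(c_i)\,G_{ij}=\int_0^{c_i}\rho_j\,y'\,dt .
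\end{equation}
Following Sonine's method \cite[Section 7.31]{Szego}, put $E=y^2+q^2t\omega^2/(1-t)$. Then $E'=q^2\omega^2/(1-t)^2\ge0$. Therefore $|y(t)|\le|y(c_i)|$ for $0\le t\le c_i<1$.

Let $i<j$. The function
\[
\varphi=(1-t)(t\rho_j')'=\frac{c_j(1-c_j)}{q^2}\,\frac{(1-t)(c_j+t)}{(c_j-t)^3}
\]
is nonnegative and nondecreasing on $[0,c_i]$. We integrate by parts twice in \eqref{eq:G}, using $y=t\omega'$, $\omega(c_i)=0$ and \eqref{eq:ode}, and then once more. This gives
\[
q^2\bigl(\rho_j(c_i)-G_{ij}\bigr)=\frac1{y(c_i)}\int_0^{c_i}\varphi\,y'\,dt
=\varphi(c_i)-\int_0^{c_i}\frac{y(t)}{y(c_i)}\,\varphi'(t)\,dt\ge\varphi(0)\ge0 .
\]

Now let $i\le j$. On $(c_{i-1},c_i)$ the function $y'$ has constant sign and $\rho_j$ is nondecreasing. Hence
\[
|y(c_i)|G_{ij}+|y(c_{i-1})|G_{i-1,j}=\int_{c_{i-1}}^{c_i}\rho_j|y'|\,dt
\ge\rho_j(c_{i-1})\bigl(|y(c_i)|+|y(c_{i-1})|\bigr).
\]
For $i=1$ the terms containing $y(c_0)=0$ are absent. For $i>1$ we have just shown that $G_{i-1,j}\le\rho_j(c_{i-1})$. In either case the lower bound follows.
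\end{proof}

Next we determine the signs of $R$ and $\wt R$. Fix $k<q$, let $v$ be the $k$th column of $V$, and put $f(t)=\sum_{j\le k}v_j/(t-c_j)$. The residue of $tf(t)^2$ at $c_j$ is $2c_jv_j(Hv)_j$, which vanishes for $j<k$. The partial fraction expansion is thus
\begin{equation}\label{eq:sq1}
t f(t)^2=\sum_{j\le k}\frac{c_jv_j^2}{(t-c_j)^2}+\frac{2c_kR_{kk}}{t-c_k}.
\end{equation}
So $f$ has no zero in $(c_k,\infty)$, and it tends to $+\infty$ as $t\downarrow c_k$. Hence $R_{jk}=f(c_j)>0$ for $j>k$.

Similarly, let $v^T$ be the $k$th row of $\wt V$, and put $\wt f(t)=\sum_{j\ge k}v_j/(c_j-t)$. The function $\wt f(t)^2/t$ has the residues $\wt f(0)^2$ at $0$, $-2\wt R_{kk}/c_k$ at $c_k$, and $q^2v_q^2$ at $1$. At the remaining nodes its residue is $-2v_j(v^TH)_j/c_j=0$. The residues sum to zero, so $2\wt R_{kk}=c_k(\wt f(0)^2+q^2v_q^2)$ and
\begin{equation}\label{eq:sq2}
\wt f(t)^2=\sum_{j\ge k}\frac{t\,v_j^2}{c_j(c_j-t)^2}
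+\frac1{c_k-t}\Bigl(c_k\wt f(0)^2+q^2v_q^2\,\frac{t(1-c_k)}{1-t}\Bigr).
\end{equation}
As before, $\wt f>0$ on $(0,c_k)$, and $\wt R_{ki}=\wt f(c_i)>0$ for $i<k$. The last row of $\wt R$ is that of $H$, and is positive too. For later use we note that the bracket in \eqref{eq:sq2} is at most $2\wt R_{kk}$ for all real $t<c_k$.

By Lemma \ref{lem:sandwich}, $0<G_{1j}\le\dots\le G_{jj}$. For $i\le j'<j$ the same lemma gives
\[
G_{ij}\le\rho_j(c_i)\le(1+h_i/h_{i+1})\,\rho_j(c_{i-1})\le C\rho_{j'}(c_{i-1})\le C\,G_{ij'} .
\]
Since $V=GR$ and $\wt V=\wt RG$, these inequalities carry over to $V$ and $\wt V$. We have proved the following result.

\begin{theorem}\label{th:signs}
For every $q\ge2$, all entries of $R$ and $\wt R$ on or below the diagonal are positive. Moreover,
\[
0<V_{1k}\le V_{2k}\le\dots\le V_{kk}=1,\qquad
0<\wt V_{kj}\le C\,\wt V_{kj'}\quad(k\le j'\le j).
\]
\end{theorem}

\subsection{The limit of many stages}

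We treat the two factorizations together, by magnifying the nodes around $c_k$. For the columns $2\le k\le q-1$ of the first factorization put
\[
x_j=\frac{c_k-c_{k-j}}{h_k},\quad w_j=V_{k-j,k},\quad l_j=h_kR_{k+j,k},\quad \varepsilon_j=h_kH_{k-j,k-j}.
\]
For the rows $1\le k\le q-1$ of the second put
\[
x_j=\frac{c_{k+j}-c_k}{h_k},\quad w_j=\wt V_{k,k+j},\quad l_j=h_k\wt R_{k,k-j},\quad \varepsilon_j=h_kH_{k+j,k+j}.
\]
Indices run over the values for which the entries exist. In both cases $w_j=l_j=0$ for $j<0$, and \eqref{eq:HV} becomes
\begin{equation}\label{eq:local}
\varepsilon_iw_i+\sum_{j\ge0,\ j\ne i}\frac{w_j}{x_j-x_i}=l_{-i}.
\end{equation}
By Theorem \ref{th:signs}, $w_0=1$ and $0<w_j\le Cw_i$ for $0\le i\le j$. By \eqref{eq:nodes}, we have $|x_j|\ge|j|/C$, $x_1\asymp1$, $x_j-x_1\asymp x_j$ for $j\ge2$, and $0<\varepsilon_0,\varepsilon_1\le C$.

\paragraph{Uniform bounds.}
The equations with $i=1$ and $i=0$ are
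\[
\frac1{x_1}=\varepsilon_1w_1+\sum_{j\ge2}\frac{w_j}{x_j-x_1},\qquad
l_0=\varepsilon_0+\sum_{j\ge1}\frac{w_j}{x_j}.
\]
They show that $\sum_{j\ge1}w_j/x_j\asymp1$ and $l_0\asymp1$. For $x>0$ put $F(x)=\sum_{j\ge0}w_j/(x+x_j)$. This is $h_kf(c_k+h_kx)$ in the first case and $h_k\wt f(c_k-h_kx)$ in the second. By \eqref{eq:sq1} or \eqref{eq:sq2},
\[
F(x)^2\le\sum_{j\ge0}\frac{w_j^2}{(x+x_j)^2}+\frac{2l_0}x\le\frac{C\,(F(x)+1)}x .
\]
Hence $F(x)\le C(x^{-1}+x^{-1/2})$. Note also that $l_j=F(|x_{-j}|)$ decreases for $j\ge1$. Therefore, for $J\ge1$,
\begin{equation}\label{eq:tails}
\sum_{j\ge J}\frac{w_j}{x_j}\le CF(J)\le\frac C{\sqrt J},\qquad
\sum_{j>J}|l_j-l_{j-1}|\le l_J\le\frac C{\sqrt J}.
\end{equation}
The first estimate gives $1/C\le\sum_{j\ge1}w_j/x_j\le CJw_1+C/\sqrt J$. Choosing a large fixed $J$, we find $w_1\asymp1$.

The excluded indices are explicit. The first column of $R$ and the last row of $\wt R$ are those of $H$. By \eqref{eq:G} we have $G_{iq}=q^{-2}$, so $R_{qq}=q^2$ and $V_{iq}=1$. Thus the second estimate in \eqref{eq:tails} holds for these indices too, and for all admissible $k$
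\begin{equation}\label{eq:uniform}
h_kR_{kk}\asymp h_k\wt R_{kk}\asymp V_{k,k+1}\asymp\wt V_{k,k+1}\asymp1 .
\end{equation}

\paragraph{Local limits.}
Let $q\to\infty$ with $k/q$ in a compact subset of $(0,1)$. By \eqref{eq:bulk}, $x_j\to j$ and $\varepsilon_j\to0$ for every fixed $j$. Pass to a subsequence along which every $w_j$ converges. By \eqref{eq:tails} we may pass to the limit in \eqref{eq:local}. The limit sequence satisfies $\sum_{j\ge1}w_j/j<\infty$ and $0\le w_j\le Cw_i$ for $i\le j$, so it tends to zero. Lemma \ref{lem:unique} determines it uniquely. Hence, for every fixed $j\ge0$, we have in the bulk
\begin{equation}\label{eq:limits}
w_j\to[z^j]\,\frac1{u(-z)},\qquad l_j\to[z^j]\,\ell(-z),
\end{equation}
where $[z^j]$ denotes the Taylor coefficient. In particular $w_1\to\gamma$ and $l_0\to\kappa$.

\paragraph{Symbols.}
Let $D=\diag(h_k)$, let $S$ be the lower shift matrix, and write $z=\e^{\ii\theta}$. The entries of $HD$ are bounded by $C/(1+|i-j|)$. Along each diagonal they converge, in the bulk, to those of $T_q(\eta)$, where $\eta(z)=\sum_{p\ne0}z^p/p$. The columns of $(I-S)RD$ and the rows of $D\wt R(I-S)$ consist of the differences $l_j-l_{j-1}$. By \eqref{eq:tails}--\eqref{eq:limits}, each of the matrices
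\[
HD-T_q(\eta),\qquad (I-S)RD-T_q\bigl((1-z)\ell(-z)\bigr),\qquad
D\wt R(I-S)-T_q\bigl((1-z)\ell(-z)\bigr)
\]
has squared Frobenius norm $o(q)$. Both generating functions are bounded. Also, Lemma \ref{lem:calculus}(iii) applies to $I-S$, because $\det(I-S)=1$ and $\av{\log|1-z|}=0$.

By \eqref{eq:nodes}, the entries of $qD$, of $\diag\bigl(\sqrt{c_k/(qb_k)}\bigr)$ and of their inverses are at most $Cq/\min(k,q+1-k)$. These four sequences are therefore tame. By \eqref{eq:bulk} they are GLT with positive symbols, and $qD\simeq h(x)$. It follows that $H/q\simeq\eta/h$, and that $R/q$ and $\wt R/q$ are both $\simeq\ell(-z)/h$. By \eqref{eq:y}, $\Pi$ is a scalar multiple of $\diag\bigl((-1)^k\sqrt{c_k/(qb_k)}\bigr)$. Conjugation by $\Pi$ thus only replaces $z$ by $-z$ in the symbols.

Next, $\det A^{-1}=\det L=\det\wt L^{-1}=\prod_kR_{kk}$. By \eqref{eq:nodes}, \eqref{eq:bulk}, \eqref{eq:uniform} and \eqref{eq:limits},
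\[
\frac1q\sum_{k=1}^q\log\frac{R_{kk}}q\longrightarrow\log\kappa-\av{\log h}
=\av{\log|\ell/h|}=\av{\log|\theta/h|}.
\]
So Lemma \ref{lem:calculus}(iii) allows us to invert $A^{-1}/q$, $L/q$ and $\wt L^{-1}/q$. Together with \eqref{eq:WH}, this gives the symbols of $U=L^{-1}A^{-1}$ and $\wt U=\wt L^{-1}A$.

Finally, the product $Q_{q1}\prod_kW_{k,k+1}$ of Lemma \ref{lem:product} is invariant under diagonal similarity. In the first case its modulus is $|G_{q1}|\prod_kV_{k,k+1}$, where $|G_{q1}|=\sqrt{b_1b_qc_1}\asymp q^{-3}$ by \eqref{eq:y}. In the second case it is $H_{q1}\prod_k\wt V_{k,k+1}$, where $H_{q1}\asymp1$. By \eqref{eq:uniform} and \eqref{eq:limits}, the $q$th root tends to $\gamma$ in both cases. The next theorem collects these findings.

\begin{theorem}\label{th:symbols}
As $q\to\infty$,
\begin{gather*}
\frac1qA^{-1}\simeq\frac{-\ii\theta}{h(x)},\qquad
\frac1qL\simeq\frac{\ell(\e^{\ii\theta})}{h(x)},\qquad
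\frac1q\wt L^{-1}\simeq\frac{\ell(\e^{\ii\theta})}{h(x)},\\
U\simeq u(\e^{-\ii\theta}),\qquad \wt U\simeq\frac1{u(\e^{-\ii\theta})} .
\end{gather*}
The inverses of these sequences satisfy the same relations with the reciprocal symbols. In the bulk, $h_kL_{kk}\to\pi/\e$. For both choices of $(W,Q)$ in \eqref{eq:C},
\begin{equation}\label{eq:gamma}
\lim_{q\to\infty}\Bigl|Q_{q1}\prod_{k=1}^{q-1}W_{k,k+1}\Bigr|^{1/q}=\gamma=u'(0).
\end{equation}
\end{theorem}

\section{Spectral analysis: limit distributions}\label{sec:distr}

\subsection{The universal curves}

\begin{theorem}\label{th:main}
Let $q\to\infty$, with $n=n(q)$ arbitrary. Assume \eqref{eq:standing} and $|\det Z_1|^{1/(nq)}\to1$.
\begin{enumerate}
\item[(a)] If $\max_k\|Z_k\|=o(q)$, then
\[
\{\cP^{-1}\cA\}\sim_\lambda u(\e^{\ii\theta}),\qquad \{\wt\cP^{-1}\wt\cA\}\sim_\lambda1 .
\]
\item[(b)] If all $Z_k$ are nonsingular and $\max_k\|Z_k^{-1}\|=o(1/q)$, then
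\[
\{\cP^{-1}\cA\}\sim_\lambda1,\qquad \{\wt\cP^{-1}\wt\cA\}\sim_\lambda\frac1{u(\e^{\ii\theta})} .
\]
\end{enumerate}
The two clustering statements do not require the condition on $\det Z_1$.
\end{theorem}

\begin{proof}
In case (a) take the first choice in \eqref{eq:C} and $\phi=u$. In case (b) take the second choice and $\phi=1/u$. Then $\cE=(qL^{-1})(\cZ/q)$ or $\cE=(\wt L^{-1}/q)(q\cZ^{-1})$, respectively, so $\cE\simeq0$ by Theorem \ref{th:symbols}. From \eqref{eq:detE} and Lemma \ref{lem:calculus} we obtain
\begin{equation}\label{eq:smallE}
\log|\det(I+\cE)|=o(qn),\qquad (I+\cE)^{-1}\simeq1,\qquad \cC\simeq\phi(\e^{-\ii\theta}).
\end{equation}
Thus \eqref{eq:upper} holds with $\Psi=\Psi_1$. Lemma \ref{lem:product}, together with \eqref{eq:gamma}, \eqref{eq:smallE} and the hypothesis on $\det Z_1$, gives
\[
\psi_q(1)\longrightarrow\log\gamma=\Psi_1(1).
\]
By Lemma \ref{lem:u}, the symbol $\phi(\e^{-\ii\theta})$ is integrable and has nonnegative real part. Its range is a Jordan curve of zero area on the Riemann sphere, which separates $1$ from the open left half-plane. Lemma \ref{lem:potential}(iii) yields $\{\cC_q\}\sim_\lambda\phi(\e^{-\ii\theta})$, and the sign of $\theta$ is immaterial.

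For the clustering statements, write
\[
\wt\cB=(I+\wt L\cZ)^{-1}(I+A\cZ)\ \text{ in (a)},\qquad
\cB=(I+\cZ^{-1}L)^{-1}(I+\cZ^{-1}A^{-1})\ \text{ in (b)}.
\]
By Theorem \ref{th:symbols}, each bracket is $\simeq1$. As in \eqref{eq:detE}, the inverted brackets have determinants of modulus at least $1$. Hence the products are $\simeq1$, and Lemma \ref{lem:potential}(ii) applies.
\end{proof}

\begin{remark}
Some lower bound on the $Z_k$ is needed in (a), since for $\cZ=0$ all eigenvalues of $\cB=U$ equal $1$. The hypotheses of (a) hold, for example, for any fixed $\tau$, $M$ and continuous $K(t)$ such that $M^{-1}K(t)$ has its spectrum in the open right half-plane. The limit is then the same for every domain, coefficient and convection field.
\end{remark}

\begin{remark}[simultaneous refinement]
Consider the Dirichlet heat equation in $d$ dimensions with fixed $\tau$, and conforming linear elements on quasi-uniform meshes of width $q^{-\alpha}$, $\alpha>0$. Up to constants, $n$ equals $q^{\alpha d}$, and the $j$th eigenvalue of $\tau M^{-1}K$ lies between $j^{2/d}$ and $q^{2\alpha}$. We apply Theorem \ref{th:main} with $n=1$ to each eigenvalue. The convergence is uniform, since the theorem holds for arbitrary sequences. For $\alpha<1/2$ we obtain the conclusions of (a). For $\alpha>1/2$ all but $o(n)$ eigenvalues exceed $q^{\alpha+1/2}$, and we obtain the conclusions of (b). So the two preconditioners exchange roles at $\alpha=1/2$: on either side exactly one of them gives a cluster at $1$.
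\end{remark}

\subsection{Exponentially small and exponentially large spatial eigenvalues}

\begin{theorem}\label{th:level}
Let $\re\mu_q\ge0$ and $0\le r<1$.
\begin{enumerate}
\item[(a)] If $|\mu_q|^{1/q}\to r$, then $\{B_q(\mu_q)\}\sim_\lambda u(r\e^{\ii\theta})$.
\item[(b)] If $|\mu_q|^{-1/q}\to r$, then $\{\wt B_q(\mu_q)\}\sim_\lambda1/u(r\e^{\ii\theta})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $(W,Q)$ and $\phi$ as in the previous proof. Then $\cE=\zeta_qQ$, with $\zeta_q=\mu_q$ in (a) and $\zeta_q=1/\mu_q$ in (b), and \eqref{eq:smallE} holds again. Fix $\lambda\ne1$ and consider the polynomial
\[
\chi_q(\zeta)=\det\bigl(\lambda I-W+(\lambda-1)\zeta Q\bigr).
\]
It satisfies $\chi_q(0)=(\lambda-1)^q$ and $\chi_q(\zeta_q)=\det(I+\cE)\det(\lambda I-\cC)$. Let $\chi_q^*$ be its maximum modulus on $|\zeta|=q^{-2}$. For any choice of points on these circles we have $\zeta Q\simeq0$. Hence $\limsup q^{-1}\log\chi_q^*\le\Psi_1(\lambda)$ by Lemma \ref{lem:calculus}(ii). For large $q$, the Schwarz lemma and \eqref{eq:detE} give
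\[
|\det(\lambda I-\cC)|\le|\chi_q(\zeta_q)|\le|\lambda-1|^q+2q^2|\zeta_q|\,\chi_q^* .
\]
Therefore $\limsup\psi_q(\lambda)\le\max\{\log|\lambda-1|,\Psi_1(\lambda)+\log r\}$.

If $r=0$, we conclude by Lemma \ref{lem:potential}(ii). If $r>0$, then by \eqref{eq:Jensen} this is \eqref{eq:upper} for $\xi=\phi(r\e^{\ii\theta})$. Moreover, Lemma \ref{lem:product} gives $\psi_q(1)\to\log(\gamma r)=\Psi_r(1)$, so Lemma \ref{lem:potential}(iii) applies.
\end{proof}

\subsection{The transition regime}

\begin{theorem}\label{th:critical}
Let $\mu_q>0$ and $\mu_q/q\to m\in(0,\infty)$, and put
\[
\Lambda_m(x,\theta)=\frac{m\,h(x)-\ii\theta}{m\,h(x)+\ell(\e^{\ii\theta})} .
\]
Then $B_q(\mu_q)\simeq\Lambda_m$, and in particular $\{B_q(\mu_q)\}\sim_\sigma\Lambda_m$. Every vague limit point $\nu$ of the normalized eigenvalue counting measures is a probability measure on $|\lambda-1|\le1$, and it satisfies
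\[
\int\lambda^p\,d\nu=\av{\Lambda_m^p}\quad(p=1,2,\dots),\qquad \nu(\{1\})=0,\qquad 0\in\operatorname{supp}\nu .
\]
\end{theorem}

\begin{proof}
For fixed $x\in(0,1)$, the function $m+\ell(z)/h(x)$ has real part at least $m$ and is $O(|1+z|^{-1/2})$ in the disk. The mean value property therefore holds for its logarithm up to the boundary. By Theorem \ref{th:symbols} and Fatou's lemma,
\[
\liminf\frac1q\sum_k\log\frac{L_{kk}+\mu_q}q\ge\av{\log(m+\kappa/h)}=\av{\log|m+\ell/h|}.
\]
So Lemma \ref{lem:calculus}(iii) applies to $(L+\mu_qI)/q$, and $B_q(\mu_q)\simeq\Lambda_m$.

By \eqref{eq:WH}, $1-\Lambda_m=(1-u(\e^{-\ii\theta}))\,\ell/(mh+\ell)$. Since $\re\ell\ge0$, relations \eqref{eq:WH} and \eqref{eq:disk} give
\begin{equation}\label{eq:dominate}
|1-\Lambda_m|\le|1-u(\e^{-\ii\theta})|\le\exp\bigl(-\sqrt{\pi-|\theta|}\,/C\bigr).
\end{equation}
Also $\Lambda_m\to0$ uniformly in $x$ as $|\theta|\to\pi$. Hence the essential range of $\Lambda_m$ lies in $\{|\lambda-1|<1\}\cup\{0\}$, and $\Omega_0$ contains the complement of this set.

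By Lemma \ref{lem:potential}(i), $\nu=\frac1{2\pi}\Delta\psi$ with $\psi=\Psi$ on $\Omega_0$. So $\nu$ is supported in $\{|\lambda-1|<1\}\cup\{0\}$. The difference between $\psi$ and $\int\log|\lambda-\zeta|\,d\nu(\zeta)$ is harmonic in $\C$ and grows at most logarithmically, so it is constant. Comparing expansions at infinity, we see that $\nu$ has mass $1$ and the stated moments. Next, $\det(I+\mu_qL^{-1})=\e^{O(q)}$ by \eqref{eq:nodes} and \eqref{eq:uniform}. Lemma \ref{lem:product} and \eqref{eq:gamma} then show that $\psi(1)>-\infty$, so there is no atom at $1$.

Suppose that $0\notin\operatorname{supp}\nu$. Then $\int(1-\lambda)^p\,d\nu$ decays geometrically in $p$. On the other hand, \eqref{eq:g} gives, as $\epsilon\downarrow0$,
\[
\Lambda_m(x,\pi-\epsilon)=\bigl(a(x)+o(1)\bigr)\sqrt\epsilon,\qquad
a(x)=\frac{\e^{\ii\pi/4}\,(m\,h(x)-\ii\pi)}{2\kappa\,\e^{g(-1)}},
\]
and $|\arg a(x)|<\pi/4$ for $0<x<1$. Substitute $\epsilon=s/p^2$ and use $\Lambda_m(x,-\theta)=\overline{\Lambda_m(x,\theta)}$. Dominated convergence, justified by \eqref{eq:dominate}, yields
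\[
p^2\av{(1-\Lambda_m)^p}\longrightarrow\frac1\pi\re\int_0^1\!\!\int_0^\infty\e^{-a(x)\sqrt s}\,ds\,dx
=\frac2\pi\int_0^1\re\frac1{a(x)^2}\,dx>0 .
\]
This contradicts the geometric decay.
\end{proof}

\section{Spectral analysis: consequences for localization}\label{sec:loc}

We return to the setting of \cite{DSN}. Let $\Sigma_q$ be the union of the spectra of $B_q(\mu)$ over $\mu>0$, and let $r_q^*=\sup\{|\lambda-1|:\lambda\in\Sigma_q\}$.

\begin{corollary}\label{cor}
Let $\mu_q>0$ and $q\to\infty$.
\begin{enumerate}
\item[(i)] The sequence $\{B_q(\mu_q)\}$ is clustered at $1$ if and only if $\min\{\mu_q^{1/q},\,q/\mu_q\}\to0$.
\item[(ii)] If $\mu_q=O(q)$ and $\mu_q^{1/q}\to1$, the smallest modulus of an eigenvalue of $B_q(\mu_q)$ tends to $0$.
\item[(iii)] For every $|z|\le1$, the distance from $u(z)$ to $\Sigma_q$ tends to $0$. In particular, $\liminf_{q\to\infty}r_q^*\ge1$.
\end{enumerate}
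\end{corollary}

\begin{proof}
It suffices to consider subsequences along which $\mu_q/q\to m$ and $\mu_q^{1/q}\to r$, with $m,r\in[0,\infty]$. If $m=\infty$ or $r=0$, there is a cluster at $1$, by Theorem \ref{th:main}(b) or Theorem \ref{th:level}(a). If $m=0$ and $r>0$, then $r\le1$ and the limit distribution is $u(r\e^{\ii\theta})$. If $0<m<\infty$, no limit has an atom at $1$, by Theorem \ref{th:critical}. This proves (i).

Under the hypotheses of (ii), every limit distribution has $0$ in its support, by Theorems \ref{th:main}(a) and \ref{th:critical}. For (iii) with $z\ne0$, take $\mu_q=|z|^q$ and note that $u(z)$ is in the support of the limit. The point $u(0)=1$ always belongs to $\Sigma_q$. The choice $z=-1$ gives the bound on $r_q^*$.
\end{proof}

\begin{remark}
The small radii known for $q=2,3$ thus do not persist. Neither does the smallness of $U_q-I$, which motivates the preconditioner: by Theorem \ref{th:symbols} its singular values are distributed as $|u-1|$, so $\liminf\|U_q-I\|\ge1$. Both effects have the same cause. The symbol $-\ii\theta$ of spectral differentiation jumps at the highest frequency $\theta=\pm\pi$, and this jump produces the square-root zero of $u$ in \eqref{eq:g}.
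\end{remark}

\section{Conclusions}\label{sec:final}

The triangular factors of the Radau IIA matrix and of its inverse have GLT symbols in the stage index, given by the Wiener--Hopf factorization \eqref{eq:WH}. Under the hypotheses of Theorem \ref{th:main}, the same factorization gives the limit eigenvalue distributions for the stage-parallel and the Crout preconditioners, independently of the spatial problem. The following questions are not settled here.
\begin{itemize}
\item For $\mu\asymp q$, Theorem \ref{th:critical} gives the moments $\int\lambda^p\,d\nu$, but these do not determine a measure in the plane. We do not know whether the eigenvalues follow the symbol $\Lambda_m$ or concentrate on curves.
\item Our distribution results allow $o(qn)$ outliers and contain no rate of convergence. In particular, they give no upper bound for $r_q^*$, and they do not say how large $q$ must be before $\Gamma$ becomes visible.
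\item Lemmas \ref{lem:calculus}--\ref{lem:unique} do not use the Radau nodes. We therefore expect the same curves for other Gauss-type tableaux. A proof along the present lines would need analogues of Theorem \ref{th:signs} and of the identities \eqref{eq:sq1} and \eqref{eq:sq2}.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{ADN} O.~Axelsson, I.~Dravins, M.~Neytcheva, Stage-parallel preconditioners for implicit Runge--Kutta methods of arbitrarily high order, linear problems, \emph{Numer. Linear Algebra Appl.} 31 (2024), e2532.

\bibitem{AN} O.~Axelsson, M.~Neytcheva, Numerical solution methods for implicit Runge--Kutta methods of arbitrarily high order, in \emph{Proceedings of the Conference Algoritmy 2020}.

\bibitem{Bauer} F.~L.~Bauer, Ein direktes Iterationsverfahren zur Hurwitz-Zerlegung eines Polynoms, \emph{Arch. Elektr. \"Ubertragung} 9 (1955), 285--290.

\bibitem{DSN} I.~Dravins, S.~Serra-Capizzano, M.~Neytcheva, Fine spectral analysis of preconditioned matrices and matrix-sequences arising from stage-parallel implicit Runge--Kutta methods of arbitrarily high order, arXiv:2302.04657. Journal version: \emph{SIAM J. Matrix Anal. Appl.} 45 (2024), 1007--1034.

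\bibitem{GO} M.~J.~Gander, M.~Outrata, Spectral analysis of implicit $s$-stage block Runge--Kutta preconditioners, \emph{SIAM J. Sci. Comput.} 46 (2024), A2047--A2072.

\bibitem{GS} C.~Garoni, S.~Serra-Capizzano, \emph{Generalized Locally Toeplitz Sequences: Theory and Applications}, Vol.~I, Springer, 2017.

\bibitem{HS} U.~Haagerup, H.~Schultz, Brown measures of unbounded operators affiliated with a finite von Neumann algebra, \emph{Math. Scand.} 100 (2007), 209--263.

\bibitem{HW} E.~Hairer, G.~Wanner, \emph{Solving Ordinary Differential Equations II}, 2nd ed., Springer, 1996.

\bibitem{HdS} W.~Hoffmann, J.~J.~B.~de Swart, Approximating Runge--Kutta matrices by triangular matrices, \emph{BIT} 37 (1997), 346--354.

\bibitem{Hor} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, 1990.

\bibitem{vdHdS} P.~J.~van der Houwen, J.~J.~B.~de Swart, Triangularly implicit iteration methods for ODE-IVP solvers, \emph{SIAM J. Sci. Comput.} 18 (1997), 41--55.

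\bibitem{MT} G.~Mastroianni, V.~Totik, Uniform spacing of zeros of orthogonal polynomials, \emph{Constr. Approx.} 32 (2010), 181--192.

\bibitem{MS} H.~N.~Mhaskar, E.~B.~Saff, The distribution of zeros of asymptotically extremal polynomials, \emph{J. Approx. Theory} 65 (1991), 279--300.

\bibitem{MDKN} P.~Munch, I.~Dravins, M.~Kronbichler, M.~Neytcheva, Stage-parallel fully implicit Runge--Kutta implementations with optimal multilevel preconditioners at the scaling limit, \emph{SIAM J. Sci. Comput.} 46 (2024), S71--S96.

\bibitem{OR} M.~Outrata, A.~Rani, Spectral analysis of a class of IRK stage preconditioners for linear wave equations, arXiv:2609.34620.

\bibitem{Rana} M.~M.~Rana, V.~E.~Howle, K.~Long, A.~Meek, W.~Milestone, A new block preconditioner for implicit Runge--Kutta methods for parabolic PDE problems, \emph{SIAM J. Sci. Comput.} 43 (2021), S475--S495.

\bibitem{Szego} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

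\bibitem{Tilli} P.~Tilli, Some results on complex Toeplitz eigenvalues, \emph{J. Math. Anal. Appl.} 239 (1999), 390--401.

\bibitem{Weiser} M.~Weiser, Faster SDC convergence on non-equidistant grids by DIRK sweeps, \emph{BIT} 55 (2015), 1219--1241.

\bibitem{Widom} H.~Widom, Eigenvalue distribution of nonselfadjoint Toeplitz matrices and the asymptotics of Toeplitz determinants in the case of nonvanishing index, \emph{Oper. Theory Adv. Appl.} 48 (1990), 387--421.

\end{thebibliography}

\end{document}
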